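# A Randomized Lower Bound for Max–Min Tree Partitioning

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The max–min $q$-partition problem asks for a division of a vertex-weighted tree into $q$ connected components, the lightest of which is as heavy as possible. One of the methods of Perl and Schach is a binary search over a greedy scan. Consider a path of $n$ vertices with integer weights between $0$ and $c$, given by its prefix sums. On such a path the method inspects $O(q\log(n/q)\log c)$ sums. It is shown that every bounded-error randomized algorithm must inspect $\Omega(q\log(n/q)\log m/\log\log m)$ of them in the worst case, provided that $m=\min(q,n/q,c)$ is sufficiently large. When $q$, $n/q$ and $c$ are all $n^{\Theta(1)}$, binary search is therefore optimal in this model to within a factor $O(\log\log n)$, and finding the optimum is harder than testing a given bound by a factor $\Omega(\log n/\log\log n)$. The same results hold for min–max partitioning.

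KEY WORDS: tree partitioning, max–min partition, binary search, parametric search, randomized algorithms, lower bounds

## 1. Introduction

Let $T$ be a rooted tree with $n$ vertices, each carrying an integer weight between $0$ and $c$. Let $Z(v)$ be the total weight of $v$ and its descendants. Removing $q-1$ edges divides $T$ into $q$ components. We compare two problems:

(a) *Max–min $q$-partition*: Find the greatest possible weight $W_{\min}$ of the lightest component.

(b) *Feasibility test*: Given $L$, decide whether $W_{\min}\ge L$.

Perl and Schach [14] give two algorithms for (a). The first shifts cuts down the tree, and consults the weights through the precomputed sums $Z(v)$. The second solves (b) by a greedy scan and performs a binary search on $L$. Megiddo [11] and Cole [4] also reduce (a) to repeated tests, using parametric search. Frederickson [7] removes the overhead of the search altogether and solves (a) in time $O(n)$; see also Frederickson and Zhou [8].

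Once the sums $Z(v)$ are available, however, a test may take far less than linear time. If $T$ is a path rooted at one end, these are the prefix sums $0=Z_0\le Z_1\le\dots\le Z_n$. We call the inspection of one of them a *probe*. Han, Narahari and Choi [9] perform a test with $O(q\log(n/q))$ probes, so binary search needs $O(q\log(n/q)\log c)$. Nicol [12] obtains $O(q^2\log^2 n)$ for arbitrary weights. These authors treat the companion problem:

(c) *Min–max $q$-partition*: Find the least possible weight of the heaviest component.

Prefix sums are the usual input for (c) in load balancing [1, 15].

We ask whether the overhead of the search can be removed here as well. The only earlier lower bound for randomized algorithms that we know is the elementary $\Omega(q\log(n/q))$, which is the cost of a single test. We prove that almost all of the overhead is necessary.

THEOREM 1.1. *There are constants $\alpha>0$ and $m_0$ with the following property. Let $m=\min(q,n/q,c)\ge m_0$. Suppose that a randomized algorithm solves problem (a) with probability at least $2/3$ on every path of $n$ vertices with weights in $\{0,\dots,c\}$. Then in the worst case it makes at least*
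$$\alpha\, q\,\log\frac nq\cdot\frac{\log m}{\log\log m}$$
*probes. The same holds for problem (c).*

All computation other than probing is free, and logarithms are to base 2. The bound also applies to finding an optimal partition, whose value can be read off with $q$ more probes. It concerns access to the sums $Z$, and not arbitrary data structures built from the weights.

The difficulty lies in defeating random sampling. Moving a cut far from its expected place takes many small irregularities in the weights, and a sample will normally reveal their trend. Our construction hides the trend among irregularities that look independent in a small sample but nearly cancel in total. This can be done at about $\log m/\log\log m$ scales simultaneously, and each scale costs the algorithm as much as one test.

The closest result in spirit is the lower bound of Etessami et al. [5] for Tarski fixed points, where two binary searches must also be nested. Charging disjoint sets of probes to different scales is a familiar device (see, e.g., [13]). The sums of tent functions used below are a random form of the classical Takagi series.

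Section 2 reduces a problem about tables to problem (a). Section 3 constructs a random table, and Section 4 bounds the cost of solving it. In Section 5 we treat problem (c) and compare the bound with binary search.

## 2. The Crossing Problem

We refer to integers as *lanes*. A table $d(i,x)$, with *stages* $1\le i\le N$ and lanes $|x|\le 2P$, moves a token from lane $x$ to lane $x+d(i,x)$ at stage $i$. We put $d(i,x)=0$ in all other lanes. We call $d$ an *$(N,P)$-table* if

(i) at each stage the entries all lie in $\{0,1\}$ or all lie in $\{-1,0\}$;

(ii) a token starting in $[-P,P]$ always remains within distance $P$ of its starting lane.

Let $F(\lambda)$ be the final lane of a token starting in lane $\lambda$. By (i), $F$ is nondecreasing. The *crossing* of the table is the largest $\lambda^*\in[-P,P]$ with $\lambda^*+F(\lambda^*)\le0$. By (ii), it exists and is less than $P$. The inspection of an entry of $d$ is called a *read*.

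We now encode a table in a path. Assume that $P$ is large, and put
$$H=2P+1,\qquad U=2H,\qquad \Lambda=10PU,$$
$$N=\lfloor (q-1-8P)/4\rfloor,\qquad C=\lfloor n/(9Pq)\rfloor .$$
We assume $N\ge1$ and $C\ge 6$.

A *switch* consists of a function $f$ from lanes to $\{0,\dots,H\}$ and a *drop* $\epsilon\in\{0,1\}$. Given a parameter $v\in\{1,\dots,H\}$, it sends lane $x$ to $x-\epsilon$ if $f(x)\ge v$, and to $x+1-\epsilon$ otherwise. Write $v=\lambda+P+1$, and arrange $4P+2N$ switches as follows.

1. First come $2P$ switches, the $i$th having $f\equiv i$. The first $P$ of them have drop 1 and the others drop 0. Together they add $\lambda$ to the lane.
2. Each stage $i$ then contributes two switches. The first has drop 0, with $f(x)=0$ if $d(i,x)=1$ and $f(x)=H$ otherwise. The second has drop 1, with $f(x)=H$ if $d(i,x)=-1$ and $f(x)=0$ otherwise. By (i), the pair performs stage $i$.
3. Finally the switches of step 1 are repeated.

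A token starting in lane 0 stays in $[-3P,3P]$ and ends in lane $\lambda+F(\lambda)$.

The prefix sums are listed in *layers* $0,1,\dots,q$, where layer $i$ has a *base* $o_i$. Layer 0 consists of $Z_0=o_0=0$. Each switch contributes a *switch layer*, followed by a *rest layer* carrying its drop. Up to three more rest layers, of drop 0, bring us to layer $q-1$.

- A rest layer with drop $\epsilon$ has $o_i=o_{i-1}+\Lambda+U+\epsilon U$. Its entries are $o_i+Ux$ for $|x|\le4P$.
- A switch layer has $o_i=o_{i-1}+\Lambda$. It has a *block* of $C$ entries for each $|x|\le 4P$. One position in the block, which may be chosen arbitrarily, is *hidden* and holds $o_i+Ux+f(x)$. The earlier positions hold $o_i+Ux$, and the later ones hold $o_i+U(x+1)$.

Layer $q$ fills all remaining positions with $o_q=o_{q-1}+\Lambda+U$. There are such positions, since $(q-1)(8P+1)C<n$. Layer $i$ lies in $[o_i-4PU,\;o_i+(4P+1)U]$, so the list is nondecreasing. Consecutive entries differ by at most $\Lambda+2U\le P^3$.

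LEMMA 2.1. *The path so defined has weights in $\{0,\dots,P^3\}$, and $W_{\min}=\Lambda+\lambda^*+P+1$.*

PROOF. For a bound $L>0$, the greedy scan places each cut at the first prefix sum that exceeds the preceding cut by at least $L$. By induction, no partition with all components of weight at least $L$ has any of its cuts earlier. Hence $W_{\min}\ge L$ if and only if $q-1$ greedy cuts leave a remainder of at least $L$.

Take $L=\Lambda+v$ with $1\le v\le H$. Say that a cut in layer $i$ is in lane $x$ if its value is $o_i+Ux+g$ with $0\le g\le H$. In a rest layer, and in layer 0, we have $g=0$. Suppose that cut $i-1$ is in lane $x$ of layer $i-1$.

*Case 1.* Layer $i$ is a switch layer. The next cut is the first entry of value at least $o_i+Ux+v$. It is in lane $x$ if $f(x)\ge v$, and in lane $x+1$ otherwise.

*Case 2.* Layer $i$ is a rest layer. The next cut is the first entry of value at least $o_i+U(x-\epsilon-1)+g+v$. Since $0<g+v\le U$, it is in lane $x-\epsilon$.

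Thus the cuts follow the token, and cut $q-1$ is in lane $x=\lambda+F(\lambda)$. The remainder is $\Lambda+U-Ux$, which is at least $L$ exactly when $x\le0$. As $-P\le\lambda^*<P$, the lemma follows. □

LEMMA 2.2. *Suppose that $W_{\min}$ can be found on all these paths with $Q$ probes and success probability $2/3$. Then the crossing of every $(N,P)$-table can be found with at most $2Q/\log C+2$ reads and success probability $1/2$.*

PROOF. Choose the hidden positions uniformly and independently, and simulate the given algorithm. A read is needed only when a probe hits a hidden position for the first time. Abandon the simulation if this happens $R=\lceil 2Q/\log C\rceil+1$ times.

Fix the table and the random choices of the algorithm. The run is determined by recording whether each probe into a block falls before, at, or after the hidden position. There are at most $3^Q$ such records. A record with hits in $R$ blocks prescribes $R$ hidden positions, and so has probability at most $C^{-R}$. The simulation is therefore abandoned with probability at most $3^QC^{-R}\le 1/C\le1/6$. □

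## 3. The Random Table

Let $h$ be a large odd integer, the number of *levels*. In Sections 3 and 4, asymptotic notation refers to $h\to\infty$ and is uniform in all other parameters. Put
$$A=h^4,\qquad D=A^{18h},\qquad K=(D/A)^2,\qquad P=A^{48h},$$
and, for $1\le j\le h+1$,
$$M_j=A^{6h-2j},\qquad s_j=D/M_j,\qquad \ell_j=M_j^2s_j=DM_j,\qquad \Delta_j=M_j\sqrt K .$$
Each $M_j$ is odd, and
$$\ell_j=A\Delta_j,\qquad \ell_{j+1}=\Delta_j/A,\qquad s_j>6M_1^2,\qquad 3M_1^2K\le P. \tag{1}$$
Level $j$ will displace a token by about $\Delta_j$ in all, and its effect will vary over distances of about $\ell_j$. Since $\Delta_j$ is much larger than $\ell_{j+1}$, an algorithm ignorant of level $j$ does not know where to read level $j+1$.

Let $N\ge P^5$ and $B=\lfloor N/K\rfloor$. Stage $i$ occupies the time interval $(i-1,i]$. Divide the first $KB$ stages into $K$ *windows* of $B$ stages each, and leave the remaining stages empty.

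*The Construction.* Perform the following steps for each window $t$ and each level $j\le h$, using fresh random choices throughout.

1. Choose a uniform residue class modulo $2\ell_j$, called the *offset*. Each member $z$ of the class is the center of a *cell* $[z-\ell_j,z+\ell_j)$.
2. Give each cell a uniform sign $\sigma\in\{-1,1\}$.
3. Give each cell $M_j^2$ *moves*, the $i$th of which has the interval $(z-is_j,z+is_j)$.
4. Divide the moves of a cell into $M_j$ *groups* of $M_j$ consecutive indices. In each group give the moves signs $\pm1$, uniformly among the assignments whose sum is $\sigma$.
5. Give each move a uniform real time in the window.

At its time, a move adds its sign to the lane of any token in its interval. This is a nondecreasing map of the lanes.

Let $\phi_t$ be the resulting map for window $t$. Put $F_t=\phi_t\circ\dots\circ\phi_1$, with $F_0$ the identity. Let $\lambda^*$ be the largest integer with $\lambda^*+F_K(\lambda^*)\le0$.

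The moves of a cell add up approximately to a tent. For real $x$ in a cell of level $j$ and window $t$, with center $z$ and sign $\sigma$, define
$$u_{j,t}(x)=\sigma\,(\ell_j-|x-z|)/D .$$
This function has Lipschitz constant $1/D$ and absolute value at most $M_j$. It has mean zero at each fixed $x$. For a lane $x$, define the error
$$e_t(x)=\phi_t(x)-x-\sum_{j=1}^h u_{j,t}(x).$$

We use two standard inequalities [2, 10].

- A sum of $r$ signs sampled without replacement differs from its mean by more than $h\sqrt r$ with probability at most $2e^{-h^2/2}$.
- A martingale with $K$ increments, each bounded by $a$, ever departs from its initial value by more than $ha\sqrt K$ with probability at most $2e^{-h^2/2}$.

LEMMA 3.1. *During one window, a token stays within distance $3M_1^2$ of the lane in which it entered. For each fixed lane $x$, the law of $e_t(x)$ is symmetric about zero, and*
$$\Pr\big(|e_t(x)|>M_{h+1}\big)\le 2he^{-h^2/2}.$$

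PROOF. The interval $I=[x-3M_1^2,\,x+3M_1^2]$ meets at most two cells of each level. These cells have at most $2\sum_jM_j^2<3M_1^2$ moves, so a token entering at $x$ cannot leave $I$.

Reflect all cells about $x$ and reverse all signs. This preserves the law of the construction and negates $e_t(x)$, which proves symmetry.

The endpoints of the intervals of level $j$ lie in one residue class modulo $s_j$. By (1), at most one member of this class is in $I$, and it is an endpoint of at most two intervals. Every other interval of that level either contains $I$ or misses it. Hence $\phi_t(x)-x$ differs by at most $2h$ from the sum of the signs of the moves whose intervals contain $x$.

At level $j$, these moves comprise some complete groups and a final segment of at most one further group. The number of complete groups differs from $(\ell_j-|x-z|)/D$ by at most 1, and each contributes $\sigma$. Given the offset and $\sigma$, the sum over the segment has mean at most 1 in absolute value. It is within $h\sqrt{M_1}$ of this mean, except with probability $2e^{-h^2/2}$. Outside these $h$ exceptional events,
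$$|e_t(x)|\le4h+h^2\sqrt{M_1}\le M_{h+1}. \qquad\square$$

For $|x|\le2P$, let $d(i,x)$ be the sum of the signs of the moves that occur in stage $i$ and whose intervals contain $x$. In each window, the cells meeting $[-2P,2P]$ have at most $\sum_j(2P/s_j+2M_j^2)\le P$ moves. The probability that two of these share a stage, in any window, is at most $KP^2/B\le1/P$. If no two do, then Lemma 3.1 and (1) show that $d$ is an $(N,P)$-table with crossing $\lambda^*$.

The next lemma shows that a small constant fraction of the moves usually leaves the sign of a cell in doubt.

LEMMA 3.2. *Reveal each move of a cell, with its index and sign, independently with probability $\beta\le1/33$. Let $\Theta$ be the conditional mean of $\sigma$ given what is revealed. Then $\Pr(|\Theta|>1/2)\le1/4$.*

PROOF. Write $M=M_j$, and first consider a single group. Appending $-\sigma$ to its signs produces a uniform sequence of $M+1$ signs with sum zero. If $r$ signs with sum $w$ are revealed, the conditional mean of $\sigma$ is therefore $\theta=w/(M+1-r)$. For fixed $r$ we have $\mathbb E w^2=r(M+1-r)/M$. Averaging over $r$ gives
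$$\mathbb E\theta^2=\frac1M\sum_{r=1}^M\binom M{r-1}\beta^r(1-\beta)^{M-r}\le\frac{\beta}{(1-\beta)M}\le\frac1{32M}.$$

Let $p_+$ and $p_-$ be the laws of the observation of this group, given $\sigma=1$ and $\sigma=-1$. Then
$$\sum_\omega\sqrt{p_+(\omega)p_-(\omega)}=\mathbb E\sqrt{1-\theta^2}\ge1-\frac1{32M}.$$
The $M$ groups are independent given $\sigma$, so the corresponding sum for the whole cell is the $M$th power of this one. Thus $\mathbb E\sqrt{1-\Theta^2}\ge31/32$, whence $\mathbb E\Theta^2\le1/16$. Markov's inequality completes the proof. □

We now isolate the effect of level $j$ on the token that starts at the crossing. Define maps of the real line, using only the levels numbered less than $j$, by
$$G^j_0(x)=x,\qquad G^j_t(x)=G^j_{t-1}(x)+\sum_{i<j}u_{i,t}\big(G^j_{t-1}(x)\big).$$
They are increasing, since $h/D<1$, and they move no point by more than $P$. Let $x_j\in[-P,P]$ be the largest integer with $x_j+G^j_K(x_j)\le0$. We call $\gamma_j(t)=G^j_t(x_j)$ the *guide* of level $j$, and put
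$$Y_j(t)=\frac12\sum_{s\le t}u_{j,s}\big(\gamma_j(s-1)\big)-\frac12\sum_{s>t}u_{j,s}\big(\gamma_j(s-1)\big).$$

LEMMA 3.3. *With probability $1-o(1)$, for all $1\le j\le h$ and $0\le t\le K$,*
$$|F_t(\lambda^*)-\gamma_j(t)-Y_j(t)|\le7\Delta_j/h,\qquad |F_t(\lambda^*)-\gamma_j(t)|\le\ell_j. \tag{2}$$

PROOF. The points $x_j$ and $\lambda^*$ depend on all the windows, so we first prove estimates for fixed starting points. Fix $j$ and integers $x,y$ with $|x|\le P$ and $|y-x|\le h\Delta_j$. Write $G_t=G^j_t$, and expose the windows in order. Each of the following three estimates fails with probability $O(hKe^{-h^2/2})$.

*Estimate 1.* The difference $G_t(x+1)-G_t(x)$ is a positive martingale starting at 1. Until it exceeds 2, its increments are bounded by $2h/D$. Since $h(2h/D)\sqrt K=2/h^2<1$, we obtain
$$G_K(x+1)-G_K(x)\le2 .$$

*Estimate 2.* The martingale $S_t=\sum_{s\le t}u_{j,s}(G_{s-1}(x))$ has increments bounded by $M_j$. Hence $|S_t|\le h\Delta_j$ for all $t$.

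*Estimate 3.* Put $V_t=F_t(y)-G_t(x)-(y-x)-S_t$. We claim that $|V_t|\le4\Delta_j/h$ for all $t$. With $y'=F_{t-1}(y)$ and $x'=G_{t-1}(x)$, we have
$$V_t-V_{t-1}=\sum_{i\le j}\big[u_{i,t}(y')-u_{i,t}(x')\big]+\sum_{i>j}u_{i,t}(y')+e_t(y').$$
Replace $e_t(y')$ by zero whenever its absolute value exceeds $M_{h+1}$. Stop at the first $t$ for which $|F_t(y)-G_t(x)|>3h\Delta_j$. By the symmetry in Lemma 3.1, the modified process is a martingale. Its increments are bounded by
$$h\cdot 3h\Delta_j/D+2M_{j+1}\le4M_j/h^2,$$
so, apart from the exceptional event, it stays within $4\Delta_j/h$ of zero.

By Lemma 3.1, a replacement occurs with probability at most $2hKe^{-h^2/2}$. If none occurs and Estimate 2 holds, then up to and including the stopping time,
$$|F_t(y)-G_t(x)|\le 2h\Delta_j+4\Delta_j/h<3h\Delta_j .$$
So the process is never stopped, and the claim follows.

Both $K$ and the number of triples $(j,x,y)$ are $e^{O(h\log h)}$. With probability $1-o(1)$, the estimates therefore hold for all triples at once.

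Now take $x=x_j$ and write $\eta=\Delta_j/h$. Estimate 1 gives $-3<x+G_K(x)\le0$. Estimate 3 then gives
$$\big|\,y+F_K(y)-2(y-x)-S_K\big|\le5\eta\qquad\text{for }|y-x|\le h\Delta_j .$$
The function $y+F_K(y)$ is increasing, and $|S_K/2|\le h\Delta_j/2$. It follows that $|\lambda^*-x+S_K/2|\le3\eta$.

In particular, Estimate 3 applies to $y=\lambda^*$. Since $Y_j(t)=S_t-S_K/2$, it yields the first inequality of (2). The second follows from $|Y_j(t)|\le\frac32h\Delta_j$ and $\ell_j=h^4\Delta_j$. □

## 4. Complexity Analysis of the Crossing Problem

LEMMA 4.1. *Let $h$ be a sufficiently large odd integer, $P=h^{192h}$ and $N\ge P^5$. A randomized algorithm that finds the crossing of every $(N,P)$-table with probability at least $1/2$ makes $\Omega(hN)$ reads in the worst case.*

PROOF. Let $R$ be the worst-case number of reads. Run the algorithm on the table of Section 3. If that table is not an $(N,P)$-table, we still stop the algorithm after at most $R$ reads. By fixing its random choices, we may assume that it is deterministic and outputs $\lambda^*$ with probability at least $1/2-o(1)$.

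The *distance* of a read in lane $y$ and window $t$ is $|y-F_{t-1}(\lambda^*)|$. We show that, for each $j\le h$, the expected number of reads with distance in $(3\ell_{j+1},3\ell_j]$ is $\Omega(N)$. These $h$ ranges are disjoint, so this proves the lemma.

*Reference cells.* Fix $j$. The *reference cell* of window $t$ is the cell of level $j$ containing $\gamma_j(t-1)$. A read in window $t$ whose lane lies in this cell is a *$j$-read*. Write
$$u_{j,t}(\gamma_j(t-1))=a_t\sigma_t,$$
where $\sigma_t$ is the sign of the reference cell and $0\le a_t\le M_j$.

Reveal all offsets, and the complete contents of all cells other than the $K$ reference cells. This determines the guide, the positions of the reference cells, and the numbers $a_t$. The contents of the reference cells remain independent, with their original law.

*Previews.* For a reference cell, let $E_i$ be the list of indices and signs of its moves in the $i$th stage of the window. Together with what has been revealed, this list determines the answer to any $j$-read at that stage. Given the sign of the cell, the lists $E_1,\dots,E_B$ are exchangeable.

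We may therefore use $E_r$ for the $r$th distinct stage at which the algorithm reads the cell, whichever stage that is. Indeed, a possible run prescribes lists for certain distinct stages of each reference cell. Its probability, given the signs, is a product over the cells, and no factor depends on which stages these are. So the substitution preserves the joint law of the revealed data, the run, and the signs $\sigma_t$. We use it only to prove (3) below, which concerns this joint law.

Put $b=\lfloor B/33\rfloor$, and reveal at the outset the *preview* $E_1,\dots,E_b$ of every reference cell. Call window $t$ *uncertain* if $a_t\ge M_j/2$ and the conditional mean of $\sigma_t$, given its preview, lies in $[-1/2,1/2]$.

Given the levels numbered less than $j$, the first condition holds with probability at least $1/2$, because the offset is uniform. By Lemma 3.2, the second holds independently with probability at least $3/4$. Different windows are conditionally independent. By Chebyshev's inequality, at least $K/4$ windows are uncertain with probability $1-o(1)$.

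When more than $b$ distinct stages of a reference cell have been read, we *open* the cell by revealing all its contents. Put $J=\lfloor bK/8\rfloor=\Omega(N)$. During the first $J$ $j$-reads, at most $K/8$ cells are opened.

The course of the run is determined by the data revealed so far. Conditional on those data, the unopened cells are therefore still independent, each with its law given its preview.

*Accurate reads.* Call a read in lane $y$ and window $t$ *accurate* if
$$|y-\gamma_j(t-1)-Y_j(t-1)|\le8\Delta_j/h .$$
Call an output $y$ accurate if this holds with $t=1$. We claim that, uniformly for $r\le J$,
$$\begin{aligned}&\Pr(\text{an $r$th $j$-read is made and is accurate})=o(1),\\&\Pr(\text{an accurate output follows fewer than $J$ $j$-reads})=o(1).\end{aligned}\tag{3}$$

Condition on the data revealed just before the read or output in question. They determine $y$ and $t$. Apart from an event of probability $o(1)$, at least $K/8$ uncertain windows have unopened cells. Then
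$$Y_j(t-1)=\tfrac12\sum_s\pm a_s\sigma_s$$
is a sum of independent variables, each within $M_j$ of its mean. Its variance is at least
$$\frac K8\Big(\frac{M_j}4\Big)^2\cdot\frac34=\frac{3\Delta_j^2}{512}.$$

By the Berry–Esseen theorem [6], the distribution function of such a sum differs from the normal one of the same mean and variance by $O(M_j/\Delta_j)=O(K^{-1/2})$. The sum therefore lies in a prescribed interval of length $16\Delta_j/h$ with probability $O(1/h)$. This proves (3).

*Counting.* With probability at least $1/2-o(1)$, the output is correct and (2) holds. The output is then accurate, since $F_0(\lambda^*)=\lambda^*$. Hence, by (3), for each $r\le J$ the following event has probability at least $1/2-o(1)$: the inequalities (2) hold, an $r$th $j$-read is made, and that read is not accurate.

By the first inequality of (2), the distance of such a read exceeds $\Delta_j/h\ge3\ell_{j+1}$. Its lane is within $2\ell_j$ of the guide, so by the second inequality its distance is at most $3\ell_j$. Summing over $r$ and $j$, we obtain
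$$R\ge hJ\,(1/2-o(1))=\Omega(hN). \qquad\square$$

PROOF OF THEOREM 1.1 FOR PROBLEM (a). Let $h$ be the largest odd integer for which $P=h^{192h}$ satisfies $P^6\le m$. Then $h=\Theta(\log m/\log\log m)$. For large $m$, the parameters of Section 2 satisfy
$$N\ge q/5\ge P^5,\qquad C\ge\sqrt{n/q},\qquad P^3\le c .$$
If $Q$ probes suffice, then Lemmas 2.1, 2.2 and 4.1 give $2Q/\log C+2=\Omega(hN)$. Hence $Q=\Omega(hq\log(n/q))$. □

## 5. Min–Max Partition and Binary Search

Problem (c) is handled by reflecting each layer of the path.

PROOF OF THEOREM 1.1 FOR PROBLEM (c). In the construction of Section 2, replace every entry $z$ of layer $i$ by $\bar z=2i\Lambda-z$, and reverse the order within each layer. Consecutive bases now differ by between $\Lambda-2U$ and $\Lambda$. The list is therefore again nondecreasing, and the weights are at most $P^3$. For $z$ in layer $i-1$ and $z'$ in layer $i$,
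$$\bar z'-\bar z\le\Lambda-v\quad\text{if and only if}\quad z'-z\ge\Lambda+v .$$

The greedy scan for the upper bound $\Lambda-v$ places every cut as late as possible. The bound is feasible exactly when $q-1$ such cuts leave a remainder of at most $\Lambda-v$.

At each of the $q-1$ steps in the proof of Lemma 2.1, the next layer contains both entries that satisfy the above inequality and entries that violate it. The new scan therefore visits the images of the values visited by the old one, and its remainder is acceptable exactly when the old one was. So the min–max value is $\Lambda-(\lambda^*+P+1)$. The proof of Lemma 2.2 and the choice of parameters are unchanged. □

For comparison, we recall the cost of the binary-search method on a path, assuming $n\ge2q$ and $c\ge2$. A doubling search finds a greedy component of $r$ vertices with $O(1+\log r)$ probes. By concavity, a whole test takes $O(q\log(n/q))$ probes.

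A greedy component for the bound $L\ge1$ weighs less than $L+c$, and consequently
$$\lfloor Z_n/q\rfloor-c\le W_{\min}\le\lfloor Z_n/q\rfloor .$$
The min–max value similarly lies between $\lceil Z_n/q\rceil$ and $\lceil Z_n/q\rceil+c$. Thus $O(\log c)$ tests suffice for either problem.

Suppose now that $m\ge m_0$ and that $c$ is bounded by a fixed power of $\min(q,n/q)$. By Theorem 1.1, no algorithm, randomized or not, improves on the number of probes used by binary search by more than a factor $O(\log\log c)$. For example, when $q=\lfloor\sqrt n\rfloor$ and $c=n$, a test takes $O(q\log n)$ probes, whereas the randomized complexity of finding the optimum lies between
$$\Omega\!\left(\frac{q\log^2n}{\log\log n}\right)\quad\text{and}\quad O(q\log^2n).$$

*Remark.* The optimal values in our construction are integers not exceeding $P^3$, so an estimate of relative error at most $P^{-6}$ determines them. Theorem 1.1 therefore also holds for estimating the optimum to relative error $\varepsilon$, with $m=\min(q,n/q,c,1/\varepsilon)$.

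The constants in the construction are very large, and we have not tried to reduce them. The factor $\log\log m$ arises because successive levels differ in scale by a power of $h$, which Lemma 3.3 needs in order to control all the levels together. We do not know whether randomized algorithms can actually save this factor.
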